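# Bayes-Optimal Bayesian Optimization Is PSPACE-Complete, Even with Any Constant Factor of Extra Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the computational complexity of nonmyopic *Bayesian optimization* (BO) in a standard form: a finite candidate set, a zero-mean Gaussian process prior with the squared exponential kernel, Gaussian noise, and no restriction on which point is evaluated when. We prove that approximating the optimal expected simple regret is PSPACE-complete. Hardness holds at inverse-polynomial noise level and accuracy. It persists when an algorithm may use any constant multiple of the budget of the policy it is compared with. If the noise level is written in binary, the regret of an instance of length $N$ is also PSPACE-hard to approximate within a factor of $2^{N^{1-\eta}}$, for every $\eta>0$. The main difficulty is that a BO policy can look ahead and then revise its earlier choices cheaply. We overcome it with a Gaussian commitment device under which every revision of a policy's answers costs a constant fraction of the whole budget.

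## 1 Introduction

A *Bayesian optimization* (BO) agent has a budget of noisy evaluations with which to locate the maximum of an unknown function modeled by a *Gaussian process* (GP). The best way to spend the budget is given by a dynamic program that is routinely called intractable. To our knowledge, its complexity has not been determined. Three lines of work bear on the question:

**Nonmyopic BO.** Practical methods look one step ahead (Frazier, Powell, and Dayanik 2009), a few steps ahead (Osborne, Garnett, and Roberts 2009; Jiang et al. 2020), or use rollouts (Lam, Willcox, and Wolpert 2016). Ling, Low, and Jaillet (2016) obtain $\epsilon$-optimal GP planning in time exponential in the budget. Efficient approximations are known for neighboring problems, such as budgeted learning with independent arms (Guha and Munagala 2013) and Bayesian optimal stopping (AmaniHamedani et al. 2026).

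**Non-adaptive Gaussian design.** Selecting the most informative set of Gaussian observations is NP-hard (Ko, Lee, and Queyranne 1995; Krause, Singh, and Guestrin 2008). The related sparse regression problem stays hard when many more variables may be selected (Foster, Karloff, and Thaler 2015). These problems have short certificates, so their hardness does not measure the difficulty of adapting to observations.

**Planning with hidden state.** Finite-horizon partially observable Markov decision processes are PSPACE-complete (Papadimitriou and Tsitsiklis 1987). Optimal observation plans in discrete graphical models are $\mathrm{NP}^{\mathrm{PP}}$-hard (Krause and Guestrin 2009). These reductions are free to design the transitions or the conditional distributions.

BO offers no such freedom. Its posterior mean is linear in the observations, and its posterior covariance does not depend on them. No state forces decisions to be made in order, and one more evaluation never hurts. An agent with spare budget can therefore try both options of a decision and choose afterwards. One might hope that a modest amount of extra budget makes the optimal policy easy to match.

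This paper shows that no constant factor of extra budget does so, unless PSPACE equals BPP (Section 2). We first construct a combinatorial game that remains PSPACE-hard for a player with a surplus of moves (Section 3). We then realize it with jointly Gaussian observations and a stationary kernel (Section 4).

## 2 Bayes-Optimal BO

**Notations and Preliminaries.** Let $\mathcal S$ be a set of $n$ rational points in a Euclidean space whose dimension is part of the input. Let $(Y_s)_{s\in\mathcal S}$ be a zero-mean GP with $\mathrm{cov}[Y_s,Y_{s'}]=\exp(-\|s-s'\|^2/2)$. Evaluating $s$ returns $Y_s$ plus independent $\mathcal N(0,\sigma^2)$ noise. An *instance* consists of $\mathcal S$, a rational $\sigma>0$, and a budget $H$ written in unary. Its length is $N$. Unmarked norms are Euclidean.

**Problem Formulation.** A policy adaptively evaluates up to $H$ points, possibly with repetition, and then recommends a point $\hat s\in\mathcal S$. Its *regret* is $\mathbb E[\max_s Y_s-Y_{\hat s}]$. Let $r^*(H)$ be the least regret of any policy.

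**Main Results.** The upper bound uses the technique of Ling, Low, and Jaillet (2016), in which Lipschitz continuity of the value function justifies replacing each Gaussian observation by a deterministic grid.

**Theorem 1.** *The value $r^*(H)$ can be computed to additive error $\epsilon$ in space polynomial in $N$ and $\log(1/\epsilon)$.*

Appendix A gives the proof. Our main contribution is the matching lower bound, by reduction from *quantified Boolean formulas* (QBFs):

**Theorem 2.** *For every integer $L\ge1$, there are a constant $c$ and a polynomial-time algorithm that maps a QBF $\psi$ and an integer $B\geq 2$ to an instance and a rational $\rho$ such that*

$$\psi\text{ is true}\ \Rightarrow\ r^*(H)\le\rho,\qquad\quad \psi\text{ is false}\ \Rightarrow\ r^*(LH)\ge B\rho .$$

*Moreover, $\sigma,\rho\ge(B|\psi|)^{-c}$ and $N\le|\psi|^c\log_2 B$.*

**Corollary 1.** *Fix $L\ge 1$ and $0<\eta<1$.*

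*(a) Given an instance, $\rho$, and $\epsilon$, distinguishing $r^*(H)\le\rho$ from $r^*(LH)\ge\rho+\epsilon$ is PSPACE-complete, even if $1/\epsilon$ and $1/\sigma$ are written in unary.*

*(b) It is PSPACE-hard to output any number between $r^*(LH)$ and $2^{N^{1-\eta}}r^*(H)$.*

*(c) Unless PSPACE equals BPP, no randomized algorithm running in time $\mathrm{poly}(N,1/\epsilon,1/\sigma)$ and making $LH$ evaluations has regret at most $r^*(H)+\epsilon$ on all instances.*

In (c), the algorithm receives observations rounded to polynomially many bits. Both results are proved in Appendix G from the lemmas of the next two sections.

*Remark 1.* Theorem 2 holds for every kernel $\mathbb E[\exp(-W\|s-s'\|^2/2)]$ with $W>0$, $\mathbb E W=1$, and $\mathbb E W^2<\infty$. Up to the choice of length-scale, this includes the rational quadratic kernels and the Matérn kernels of smoothness greater than $2$.

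*Remark 2.* NP-hardness would leave open that a good policy can always be encoded, after expensive offline training on the instance, in a circuit of polynomial size. Such a circuit could be guessed and then tested by simulation. So Theorem 2 rules this out unless PSPACE equals MA.

## 3 A Game with Locked Labels

Fix a constant $J\ge3$. The game has two parts. A random table makes looking ahead useless, and a system of locks makes revising expensive.

**A Table of Challenges.** We use the interactive proof for QBF (Lund et al. 1992; Shamir 1992; Shen 1992) in its round-by-round form (Canetti et al. 2019).

**Lemma 1.** *For a QBF $\psi$, one can compute $R=\mathrm{poly}(|\psi|)$ with the following property. For every prime field $\mathbb F$ with $|\mathbb F|>5$, there is a polynomial-time acceptance test on transcripts $(m_1,y_1,\ldots,m_R,y_R)$, with messages $m_i\in\mathbb F^6$ and challenges $y_i\in\mathbb F$, such that:*

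*(a) If $\psi$ is true, each $m_i$ can be chosen from $y_1,\ldots,y_{i-1}$ so that the transcript is always accepted.*

*(b) If $\psi$ is false, there is a set of "doomed" partial transcripts that contains the empty one and no accepted one. Extending a doomed partial transcript by any message and a challenge leaves it doomed for all but at most five challenges.*

Appendix B recalls the construction. Let $\bar R$ be the least power of two with $\bar R\ge R+J$. Let $Q\triangleq J\bar R$, and choose $\mathbb F$ with $40Q^2\le|\mathbb F|\le80Q^2$.

In the manner of Fiat and Shamir (1986), challenges will be looked up in a random table. Its set of *cells* is $\mathcal Q\triangleq\{1,\ldots,R\}\times\mathbb F\times\mathbb F^6$. A transcript *asserts* that cell $(i,y_{i-1},m_i)$ has label $y_i$ for each $i$, where $y_0\triangleq0$.

The standard encoding of circuits gives a 3CNF formula $\varphi$ on $k=\mathrm{poly}(|\psi|)$ variables. These include a variable $x_{q,y}$ for each $q\in\mathcal Q$ and $y\in\mathbb F$. A setting of the $x_{q,y}$ extends to a satisfying assignment exactly when it indicates the assertions of an accepted transcript.

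**Locks.** The next device is an approximate version of a monotone span program (Karchmer and Wigderson 1993).

**Definition 1.** A *lock system* has a set $\mathcal P\times\mathcal V$ of *keys*, a set $K(x)$ of $|\mathcal P|$ keys for each $x\in\{0,1\}^k$, and an integer matrix $E_\phi$ for each 3CNF formula $\phi$ on $k$ variables. All matrices have the same columns. Each column is either public or owned by one key, and one public column is numbered $0$. A column is *available* to a key set $K$ if it is public or owned by a key in $K$. Given a tolerance $\gamma$, the set $K$ *opens* $\phi$ if some vector $z$ supported on available columns has $z_0=1$ and $\|E_\phi z\|_\infty\le\gamma$.

**Lemma 2.** *There are a constant $\gamma>0$ and a lock system whose key set and matrices can be built in time $\mathrm{poly}(k)$. The matrix entries are polynomially bounded, $|\mathcal P|\ge k$ is a power of two, and:*

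*(a) If $x$ satisfies $\phi$, then $E_\phi z=0$ for some $0/1$ vector $z$ with $z_0=1$ supported on columns available to $K(x)$.*

*(b) If $K$ opens $\phi$, it opens every formula obtained from $\phi$ by deleting clauses.*

*(c) There are sets $\mathcal L(K)\subseteq\{0,1\}^k$, increasing in $K$, with the following property. If $|K|\le J|\mathcal P|/2$, then $|\mathcal L(K)|\le J$ and $\mathcal L(K)$ contains a satisfying assignment of every formula that $K$ opens.*

*(d) If $K$ does not open $\phi$, there is a vector $f$ with $\|f\|\le1/\gamma$ such that $E_\phi^\top f$ agrees with the unit vector $\mathbf e_0$ on all available columns.*

Part (c) says that a constant multiple of the honest number of keys commits the player to a constant number of assignments. The proof in Appendix C combines the local consistency equations of Sherali and Adams (1990) with the sketch of Alon, Matias, and Szegedy (1999). It follows the principle that low-rank moment matrices come from few points (Curto and Fialkow 1996). Austrin and Khot (2011) used rank to create a sparsity gap over finite fields.

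**The Game.** A *node* is a sequence $\nu=(q_1,y_1,\ldots,q_j,y_j)$ of cells and field elements with $0\le j\le J$. Let $\varphi_\nu$ be $\varphi$ together with the clauses $\neg x_{q_i,y}$ for all $i\le j$ and $y\ne y_i$.

Each cell has a hidden label in $\mathbb F$, and each node has a hidden label in $\mathcal Q$. All labels are uniform and independent. A *path* is a sequence $(q_1,y_1,\ldots,q_J,y_J,q_{J+1})$. On the *true path*, each $q_{j+1}$ is the label of the node $(q_1,y_1,\ldots,q_j,y_j)$, and each $y_j$ is the label of the cell $q_j$.

In a move, the player opens a cell, takes a key, or passes. After each move, a node $\nu$ is open if the keys taken so far open $\varphi_\nu$. The player sees the labels of all open cells and nodes, and must finally guess the true path.

**Lemma 3.** *(a) If $\psi$ is true, a player can always find the true path by opening at most $R+J$ cells and taking the keys $K(x)$ of one assignment $x$. This $x$ satisfies $\varphi_\nu$ for every node $\nu$ on the true path.*

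*(b) If $\psi$ is false, every randomized player who opens at most $Q$ cells and takes at most $J|\mathcal P|/2$ keys guesses wrongly with probability at least $|\mathcal Q|^{-J}/4$.*

The idea of the proof (Appendix D) is that any assignment to which the player commits contains a false assertion. The next node may point at this assertion and force a new commitment.

## 4 Realizing the Game with a GP

Below, $O^*(\cdot)$ hides factors polynomial in $|\psi|$ for fixed $L$. These factors do not depend on $B$ or on the scale parameter $X$ introduced shortly.

**Boxes.** One evaluation returns one number, whereas a key must release many numbers or none. We use a well-conditioned real version of a ramp secret-sharing scheme (Blakley and Meadows 1984).

**Lemma 4.** *There is a constant $0<\kappa\le1$ with the following property. Given $t$ and a sufficiently large power of two $M\ge2t$, one can construct in time $\mathrm{poly}(M)$ an integer matrix $A$ with bounded entries and a rational matrix $C$, each with $M$ rows, such that:*

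*(a) $C$ has $t$ orthogonal columns with norms in $[1,2]$, and $C^\top A=0$.*

*(b) For every set $I$ of at most $\kappa M$ rows and every $b\in\mathbb R^I$, there is $f$ with $(Af)_I=b$ and $\|f\|_\infty\le\|b\|_\infty$.*

Appendix E derives this from lossless expanders. From now on, $J\triangleq\lceil6L/\kappa\rceil$.

**A Linear Instance.** For an integer $X\geq 2$, define

$$\omega_{2J+1}\triangleq1,\quad \omega_\ell\triangleq X\omega_{\ell+1}^5\ \ (\ell\le 2J),\quad \lambda\triangleq\frac1{X\omega_1},\quad X_1\triangleq X\omega_1^4,\quad X_2\triangleq(XX_1)^{10}.$$

All of these are fixed powers of $X$. Let $G$ be a standard Gaussian vector whose coordinates are an *anchor* $g$, some *secrets*, and some *masks*. The secrets form a block $\theta_q\in\mathbb R^{\mathbb F}$ for each cell and a block $\theta_\nu\in\mathbb R^{\mathcal Q}$ for each node. The label of a cell or node is the index of the largest entry of its block. We define three kinds of linear forms in $G$:

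- **Shares.** For each entry $\theta$ of each node block $\theta_\nu$, take a fresh mask vector $U$. The entries of $\theta\mathbf e_0+XE_{\varphi_\nu}^\top U$ are its shares, one per column.
- **Probes.** Each key and each cell has a *box*. The content $V$ of a key's box lists all shares whose column is public or owned by that key. The content of the box of cell $q$ is $\theta_q$. Pad all contents with zeros to a common length $t$, and take the least $M$ permitted by Lemma 4. Key boxes have size $M$ and cell boxes have size $M|\mathcal P|/\bar R$. Using the matrices of that size and a fresh mask vector $U'$, the probes of a box are the entries of $X_1(CV+XAU')$.
- **Targets.** A path $w$ selects $2J+1$ secrets: entry $q_1$ of the root's block, entry $y_1$ of $\theta_{q_1}$, entry $q_2$ of $\theta_{(q_1,y_1)}$, and so on. Let $T_w$ be their sum with weights $\omega_1,\ldots,\omega_{2J+1}$. The two targets of $w$ are $\pm X_2g+\lambda T_w$.

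Let $\mathcal A$ consist of the zero vector and the coefficient vectors of all probes and targets. These vectors are distinct. In the *linear instance*, the value of $a\in\mathcal A$ is $\langle a,G\rangle$, and regret is defined as before. Set $H\triangleq3M|\mathcal P|$. The dimension, $|\mathcal A|$, and $H$ are all $O^*(1)$.

The anchor makes the maximizer a target with high probability. Targets of equal sign differ by far less than the noise, so the best one has to be found through probes.

**Lemma 5.** *Suppose $X$ exceeds a sufficiently large fixed power of $|\psi|$.*

*(a) If $\psi$ is true, some policy evaluates fewer than $H$ nonzero vectors, once each, and has regret $O^*(\lambda X^{-1/4})$. This holds for any observation errors $(e_a)_{a\in\mathcal A}$ with $\mathbb E e_a^2\le9$, however they depend on $G$ and on each other.*

*(b) If $\psi$ is false, every randomized policy making $LH$ evaluations with independent $\mathcal N(0,1)$ errors has regret at least $\lambda X^{-1/8}|\mathcal Q|^{-J}/16$.*

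Appendix F proves this by showing that any policy is close in total variation to a player of the game.

**The Stationary Kernel.** Finally, let $\delta\triangleq X_2^{-4}$, $\mathcal S\triangleq\{\delta a:a\in\mathcal A\}$, and $\sigma\triangleq\delta$. At this scale the GP is nearly affine, and its gradient at the origin plays the role of $G$. Appendix G bounds the error.

## 5 Conclusion

This paper shows that Bayes-optimal BO with a standard GP prior is PSPACE-complete, and that no constant factor of extra evaluations removes the hardness. The hard instances have growing dimension, a finite candidate set, and inverse-polynomial noise and regret. Our results do not cover fixed dimension, constant noise, or cumulative regret. Extending them to these settings, and to budget factors that grow with the instance, is left for future work.

## References

Alon, N.; Matias, Y.; and Szegedy, M. 1999. The space complexity of approximating the frequency moments. *JCSS* 58(1).

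AmaniHamedani, A.; Aouad, A.; Işık, S.; Kesselheim, T.; and Saberi, A. 2026. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

Austrin, P., and Khot, S. 2011. A simple deterministic reduction for the gap minimum distance of code problem. In *Proc. ICALP*.

Berinde, R.; Gilbert, A.; Indyk, P.; Karloff, H.; and Strauss, M. 2008. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Proc. Allerton*.

Blakley, G. R., and Meadows, C. 1984. Security of ramp schemes. In *Proc. CRYPTO*.

Canetti, R.; Chen, Y.; Holmgren, J.; Lombardi, A.; Rothblum, G.; Rothblum, R.; and Wichs, D. 2019. Fiat–Shamir: From practice to theory. In *Proc. STOC*.

Capalbo, M.; Reingold, O.; Vadhan, S.; and Wigderson, A. 2002. Randomness conductors and constant-degree lossless expanders. In *Proc. STOC*.

Curto, R., and Fialkow, L. 1996. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS* 119(568).

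Fiat, A., and Shamir, A. 1986. How to prove yourself. In *Proc. CRYPTO*.

Foster, D.; Karloff, H.; and Thaler, J. 2015. Variable selection is hard. In *Proc. COLT*.

Frazier, P.; Powell, W.; and Dayanik, S. 2009. The knowledge-gradient policy for correlated normal beliefs. *INFORMS J. Computing* 21(4).

Guha, S., and Munagala, K. 2013. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Jiang, S.; Jiang, D.; Balandat, M.; Karrer, B.; Gardner, J.; and Garnett, R. 2020. Efficient nonmyopic Bayesian optimization via one-shot multi-step trees. In *Proc. NeurIPS*.

Karchmer, M., and Wigderson, A. 1993. On span programs. In *Proc. Structure in Complexity Theory*.

Ko, C.-W.; Lee, J.; and Queyranne, M. 1995. An exact algorithm for maximum entropy sampling. *Operations Research* 43(4).

Krause, A., and Guestrin, C. 2009. Optimal value of information in graphical models. *JAIR* 35.

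Krause, A.; Singh, A.; and Guestrin, C. 2008. Near-optimal sensor placements in Gaussian processes. *JMLR* 9.

Lam, R.; Willcox, K.; and Wolpert, D. 2016. Bayesian optimization with a finite budget. In *Proc. NIPS*.

Ling, C. K.; Low, K. H.; and Jaillet, P. 2016. Gaussian process planning with Lipschitz continuous reward functions. In *Proc. AAAI*.

Lund, C.; Fortnow, L.; Karloff, H.; and Nisan, N. 1992. Algebraic methods for interactive proof systems. *JACM* 39(4).

Osborne, M.; Garnett, R.; and Roberts, S. 2009. Gaussian processes for global optimization. In *Proc. LION*.

Papadimitriou, C., and Tsitsiklis, J. 1987. The complexity of Markov decision processes. *Math. Operations Research* 12(3).

Shamir, A. 1992. IP = PSPACE. *JACM* 39(4).

Shen, A. 1992. IP = PSPACE: Simplified proof. *JACM* 39(4).

Sherali, H., and Adams, W. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3(3).

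## A Proof of Theorem 1

After the points $\mathbf s$ have been evaluated, evaluating $s$ changes the posterior mean vector $\mu$ to $\mu+b(\mathbf s,s)\xi$ with $\xi\sim\mathcal N(0,1)$. Here $b(\mathbf s,s)$ is the posterior covariance between $Y$ and the new observation, divided by that observation's posterior standard deviation. It does not depend on the observed values, and $\|b\|_\infty\le1$. The optimal expected value of the recommendation is $V_0(\emptyset,0)$, where

$$V_H(\mathbf s,\mu)=\max_s\mu_s,\qquad V_t(\mathbf s,\mu)=\max_s\mathbb E\,V_{t+1}\big((\mathbf s,s),\,\mu+b(\mathbf s,s)\xi\big).$$

By induction, $V_t$ is $1$-Lipschitz in $\mu$ for $\|\cdot\|_\infty$.

Let $\zeta$ be a small power of $1/2$. Let $\tilde\xi$ be $\xi$ clipped to $[-1/\zeta,1/\zeta]$ and rounded to the nearest multiple of $\zeta$. Then $\mathbb E|\xi-\tilde\xi|\le\zeta$. The matrices inverted in computing $b$ have eigenvalues at least $\sigma^2$. So a dyadic $\tilde b$ with $\|\tilde b\|_\infty\le1$ and $\|b-\tilde b\|_\infty\le\zeta$ can be computed in time $\mathrm{poly}(N,\log(1/\zeta))$. By Lipschitz continuity, replacing $b\xi$ by $\tilde b\tilde\xi$ at every stage changes $V_0$ by at most $2H\zeta$.

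Each of the $O(\zeta^{-2})$ probabilities of $\tilde\xi$ can be approximated from below to within $\zeta^5$ by a Riemann sum in space $\mathrm{polylog}(1/\zeta)$. Assign the missing mass to $0$. All values in the recursion are at most $H/\zeta$ in magnitude, so this adds an error of $O(H^2\zeta^2)$. Depth-first evaluation stores $H$ frames of polynomial size, so $V_0$ can be approximated in the claimed space.

Finally, $r^*(H)=\mathbb E\max_sY_s-V_0$. The first term is within $2n\zeta$ of the value $V_0$ for budget $n$ and noise level $\zeta$, as is seen by evaluating each point once. Taking $\zeta$ to be a small multiple of $\epsilon/(H+n)$ completes the proof. ∎

## B Proof of Lemma 1

This is the protocol of Shen (1992). We may assume that $\psi$ has a CNF matrix in which each variable occurs at most five times. To arrange this, give each occurrence its own innermost existential copy and link the copies by a chain of equivalences. The usual arithmetization $P_R$ of the matrix then has degree at most $5$ in each variable.

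Eliminate the quantifiers from the inside out, linearizing every remaining variable before each elimination. This gives polynomials $P_R,\ldots,P_0$ of degree at most $5$ in each variable, where $P_0$ is the truth value of $\psi$. Each $P_{i-1}$ is obtained from the restrictions $P^0,P^1$ of $P_i$ to $x_j=0,1$, for some $j$, as one of

$$P^0P^1,\qquad 1-(1-P^0)(1-P^1),\qquad (1-x_j)P^0+x_jP^1 .$$

The verifier holds a point $a$, initially $0$, and a value $v$, initially $1$. In round $i$, it reads $m_i$ as a polynomial of degree at most $5$. It checks that the corresponding expression in $m_i(0)$, $m_i(1)$, and $a_j$ equals $v$. It then sets $a_j\leftarrow y_i$ and $v\leftarrow m_i(y_i)$. At the end, it checks that $v=P_R(a)$.

For (a), send the restriction of $P_i$ to the $j$th coordinate line through $a$. For (b), call a transcript of $i$ rounds doomed if a check has failed or $v\ne P_i(a)$. If $v\ne P_{i-1}(a)$ and the next check passes, then $m_i$ differs from that restriction. The two polynomials agree on at most five points. ∎

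## C Proof of Lemma 2

**Construction.** A *term* is a partial assignment, and its *width* is the number of variables it fixes. Let $\mathcal T$ be the set of terms of width at most $J^2$. Write $[I{=}b]$ for the term assigning $b$ to the variables in $I$. Let

$$n_0\triangleq8(J+1)^2,\qquad \tau_i\triangleq8^{-J(i-1)},\qquad \tau\triangleq\tau_{J+1},\qquad \gamma\triangleq\tau/(4J).$$

Let $(F_p)_{p\in\mathcal P}$ be matrices in $\{\pm1\}^{n_0\times\mathcal T}$ whose entries are uniform and $4$-wise independent for uniform $p$. Polynomials of degree at most three over a binary field give such a family of polynomial size, with $|\mathcal P|\ge k$ a power of two. Let $\mathcal V\triangleq\{-|\mathcal T|,\ldots,|\mathcal T|\}^{n_0}$. Let $\chi(x)\in\{0,1\}^{\mathcal T}$ indicate the terms that $x$ extends, and let $K(x)\triangleq\{(p,F_p\chi(x)):p\in\mathcal P\}$.

We describe $E_\phi$ as a homogeneous linear system. There is a public unknown $\Lambda_\alpha$ for each term $\alpha$ of width at most $2J^2$, with $z_0=\Lambda_\emptyset$. The symbol $\Lambda_{\alpha\wedge\beta}$ means the constant $0$ if $\alpha$ and $\beta$ conflict. Key $(p,v)$ owns an unknown $c_{\beta,p,v}$ for each $\beta\in\mathcal T$. With $u_\beta\triangleq(\Lambda_{\alpha\wedge\beta})_{\alpha\in\mathcal T}$, the equations are

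$$\Lambda_\alpha=\sum_{b\in\{0,1\}^I}\Lambda_{\alpha\wedge[I=b]}\qquad(\alpha\in\mathcal T,\ |I|\le J),\tag{1}$$

$$\Lambda_\alpha=0\qquad(\alpha\in\mathcal T\text{ falsifies a clause of }\phi),\tag{2}$$

$$F_pu_\beta=\sum_{v\in\mathcal V}c_{\beta,p,v}\,v\qquad(\beta\in\mathcal T,\ p\in\mathcal P).\tag{3}$$

**Parts (a), (b), and (d).** For (a), let $\Lambda_\alpha$ indicate whether $x$ extends $\alpha$. Let $c_{\beta,p,v}=\Lambda_\beta$ if $v=F_p\chi(x)$, and $0$ otherwise. Part (b) holds because deleting clauses only deletes equations.

For (d), every $z$ supported on available columns satisfies $|z_0|\le\|E_\phi z\|/\gamma$. So $E_\phi z\mapsto z_0$ is a well-defined linear functional of norm at most $1/\gamma$ on the image of these vectors. Let $f$ be the vector representing it.

**Part (c).** Let $K_p\triangleq\{v:(p,v)\in K\}$. Call $u\in\mathbb R^{\mathcal T}$ *covered* if, for every $p$, the vector $F_pu$ is within distance $\gamma\sqrt{n_0}$ of the span of $K_p$. Put $x$ in $\mathcal L(K)$ if, for every $I$ with $1\le|I|\le J$, some covered $u$ has

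$$|u_{[I=x_I]}|\ge\tau\quad\text{and}\quad u_{[I=b]}=0\ \text{ for all }b\ne x_I .$$

This set is increasing in $K$. Assume now that $|K|\le J|\mathcal P|/2$.

*Claim.* There are no covered vectors $u^1,\ldots,u^{J+1}$ and terms $\alpha_1,\ldots,\alpha_{J+1}\in\mathcal T$ such that $|u^j_{\alpha_j}|\ge\tau$ for all $j$ and $u^j_{\alpha_i}=0$ for all $i\ne j$.

*Proof of Claim.* Suppose there are. The $u^j$ are linearly independent. Let the columns of $O$ be an orthonormal basis of their span. By $4$-wise independence, each entry of $n_0^{-1}O^\top F_p^\top F_pO-\mathrm{Id}$ has mean $0$ and variance at most $2/n_0$. Its expected squared Frobenius norm is therefore at most $1/4$. By Markov's inequality, that norm is at most $3/4$ for at least $5/9$ of all $p$. For these $p$, we have $\|F_pu\|\ge\sqrt{n_0}\|u\|/2$ on the span.

Fewer than half of all $p$ have $|K_p|>J$, so one of these $p$ has $|K_p|\le J$. Choose $u=\sum_ja_ju^j$ with $\|a\|=1$ such that $F_pu$ is orthogonal to $K_p$. Since the $u^j$ are covered, $\|F_pu\|\le\gamma\sqrt{n_0(J+1)}$. The coordinates $\alpha_j$ show that $\|u\|\ge\tau$. Hence $\tau\le2\gamma\sqrt{J+1}$, which is false. □

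Any $J+1$ distinct strings are pairwise distinguished by some set $I$ of at most $J$ variables, because each added variable can split one more class. The Claim therefore gives $|\mathcal L(K)|\le J$.

Now let $K$ open $\phi$. Then (1)–(3) hold to within $\gamma$ with $\Lambda_\emptyset=1$, and every $u_\beta$ is covered by (3). Let $i\le J+1$ be the largest index for which there are $i$ pairwise conflicting terms of width at most $(i-1)J$, each with $|\Lambda_\alpha|\ge\tau_i$. The empty term shows that $i\ge1$. The Claim, applied to the vectors $u_\alpha$ of these terms, shows that $i\le J$.

Fix one such term $\alpha$, and let $1\le|I|\le J$. At most one $b$ has $|\Lambda_{\alpha\wedge[I=b]}|\ge\tau_{i+1}$, since otherwise $\alpha$ could be replaced by two terms. By (1), some $b$ has

$$|\Lambda_{\alpha\wedge[I=b]}|\ge2^{-J}(\tau_i-\gamma)\ge2^{2J-1}\tau_{i+1}.$$

Call it $b(I)$. For $j\in I$, apply (1) to the set $I$ and the term $\alpha'\triangleq\alpha\wedge[\{j\}{=}b(I)_j]$. This gives

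$$|\Lambda_{\alpha'}|\ge\big(2^{2J-1}-(2^J-1)\big)\tau_{i+1}-\gamma\ge\tau_{i+1},$$

so $b(I)_j=b(\{j\})$. Thus a single string $x$ has $b(I)=x_I$ for all $I$.

For each $I$, the term $\beta\triangleq\alpha\wedge[I{=}x_I]$ lies in $\mathcal T$ and has $|\Lambda_\beta|\ge\tau>\gamma$. Taking $I$ to be the variables of a clause, (2) shows that $x$ satisfies that clause. The vectors $u_\beta$ show that $x\in\mathcal L(K)$. ∎

## D Proof of Lemma 3

**(a)** Follow Lemma 1(a), obtaining $y_i$ by opening cell $(i,y_{i-1},m_i)$. The transcript is accepted and all its assertions are true. Let $x$ be a corresponding satisfying assignment of $\varphi$. It satisfies $\varphi_\nu$ for every node on the true path, so $K(x)$ opens these nodes. At most $J$ further cells reveal the path.

**(b)** Fix the player's randomness. We expose labels one at a time, including all that the player sees, and impose a requirement on some of them.

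Call a partial transcript *confirmed* if all its assertions concern exposed cells and are true. When a cell $(i,y',m)$ is exposed, require its label $y$ to satisfy two conditions:

1. It differs from the label and from the second coordinate of every previously exposed cell.
2. If a confirmed transcript of $i-1$ rounds has $y_{i-1}=y'$, then its extension by $(m,y)$ is doomed.

While these requirements hold, exposed cells have distinct labels. So the transcript in condition 2 is unique, as it can be read backwards from $y'$. By condition 1, a newly confirmed transcript must end at the newly exposed cell. By induction, every confirmed transcript is doomed. Lemma 1(b) then shows that condition 2 excludes at most five values.

We also maintain a *current node* $\nu_j$ on the true path, starting at the root $\nu_0$. After each move is chosen, and before the player sees new node labels, repeat the following while $j<J$ and $\nu_j$ is open:

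- By Lemma 2(c), pick $x^j\in\mathcal L(K)$ satisfying $\varphi_{\nu_j}$, where $K$ is the set of keys taken.
- Its transcript is accepted, hence not confirmed. So it asserts a label $y'$ for a cell $q$ that is either unexposed or has a different label.
- Expose the label of $\nu_j$ and require it to be $q$.
- If $q$ is unexposed, expose it, and additionally require that its label is not $y'$.
- Append $q$ and its label to $\nu_j$ to obtain $\nu_{j+1}$.

The label of $\nu_j$ has not been exposed earlier. Indeed, had $\nu_j$ been open after an earlier move, its ancestors would have been open too by Lemma 2(b), and we would have processed it then.

At most $Q+J\le2Q$ cells are exposed. Each must avoid at most $4Q+6\le10Q$ values. At most $J$ node labels are prescribed. Each label is uniform when exposed, so all requirements hold with probability at least

$$(1-10Q/|\mathbb F|)^{2Q}\,|\mathcal Q|^{-J}\ge|\mathcal Q|^{-J}/2 .$$

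Suppose they hold. Then $x^j$ violates a clause of $\varphi_{\nu_{j'}}$ for every $j'>j$. If $\nu_J$ were reached and open, Lemma 2(c) would provide $x^J$ as well. The final $\mathcal L(K)$ would then contain $J+1$ distinct strings, which is impossible. So the final current node is closed. Its label is unexposed and uniform on $\mathcal Q$, and the guess is wrong with conditional probability at least $1/2$. ∎

## E Proof of Lemma 4

Capalbo et al. (2002) give constants $\Delta\ge2$ and $\kappa>0$ such that, for every sufficiently large power of two $M$, the following bipartite graph can be built in polynomial time. It has $M$ left vertices of degree $\Delta$ and at most $M/2$ right vertices. Every left set $I$ with $|I|\le\kappa M$ has at least $3\Delta|I|/4$ neighbors. Let $A$ be its adjacency matrix, with rows indexed by left vertices.

The kernel of $A^\top$ has dimension at least $M/2\ge t$. Rational Gram–Schmidt orthogonalization and rescaling by powers of two give $C$.

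For (b), we use an argument of Berinde et al. (2008). Let $c$ be supported on $I$, and order $I$ by decreasing $|c_i|$. Give each edge at $i$ the weight $|c_i|$. Among the edges of the first $j$ vertices, at most $\Delta j/4$ enter a right vertex already entered by an earlier edge. By summation by parts, such edges have total weight at most $\Delta\|c\|_1/4$. Hence

$$\|A^\top c\|_1\ge(3/4-1/4)\Delta\|c\|_1\ge\|c\|_1 .$$

So $A^\top c\mapsto\langle b,c_I\rangle$ is a well-defined functional of norm at most $\|b\|_\infty$ with respect to $\|\cdot\|_1$. The Hahn–Banach theorem represents it by a vector $f$ as required. ∎

## F Proof of Lemma 5

Let $\Theta$ be the largest magnitude of a secret, and $\Gamma$ the smallest distance between two secrets. Let $Z$ be the largest magnitude of a probe or of some $\lambda T_w$. Then $\mathbb E\Theta^2=O^*(1)$, $\mathbb EZ^2=O^*((XX_1)^2)$, and $\Pr[\Gamma\le u]=O^*(u)$. For any random variable $D\ge0$ and any $u>0$,

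$$\Pr[\Gamma\le uD]\le\Pr[\Gamma\le\sqrt u]+\Pr[D\ge1/\sqrt u]=O^*\big(\sqrt u\,(1+\mathbb ED)\big).\tag{4}$$

The same bound holds with $|g|$ in place of $\Gamma$.

Let $w^*$ be the true path. If $w$ first differs from it at position $\ell$, then both paths use the same block there, and $w^*$ selects its largest entry. With $\omega_{2J+2}\triangleq0$, this gives

$$T_{w^*}-T_w\ge\omega_\ell\Gamma-4\omega_{\ell+1}\Theta .\tag{5}$$

**Part (a).** The policy plays as in Lemma 3(a). To open a cell or take a key, it evaluates all probes of the box and applies $X_1^{-1}(C^\top C)^{-1}C^\top$. Without errors, this returns the content. To read a node secret, it combines the shares using the vector $z$ of Lemma 2(a), since

$$z^\top(\theta\mathbf e_0+XE_{\varphi_\nu}^\top U)=\theta .$$

It treats the estimated labels as true. It also evaluates one fixed target with sign $+$ and takes the sign of the result as its estimate of the sign of $g$. It recommends the target with the estimated path and sign. This takes at most $2M|\mathcal P|+1<H$ evaluations.

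Let $e\triangleq\max_a|e_a|$, so that $\mathbb Ee^2=O^*(1)$. The regret has three sources. We bound each by (4) and the Cauchy–Schwarz inequality.

*The true path is not the best.* By (5), the loss is at most $\lambda\sum_{\ell\le2J}4\omega_{\ell+1}\Theta\,\mathbf 1\{\omega_\ell\Gamma\le4\omega_{\ell+1}\Theta\}$. The $\ell$th summand has mean $O^*(\omega_{\ell+1}(\omega_{\ell+1}/\omega_\ell)^{1/4})=O^*(X^{-1/4})$.

*A label is misread.* Each estimated secret has error $O^*(e/X_1)$. So a misreading requires $\Gamma=O^*(e/X_1)$, which has probability $O^*(X_1^{-1/2})$. The loss is at most $4\lambda\omega_1\Theta$, and its mean is $O^*(\lambda\omega_1X_1^{-1/4})=O^*(\lambda X^{-1/4})$.

*The sign is wrong, or the maximizer is not a target.* Either event requires $X_2|g|\le2(Z+e)$. Together they add a loss of at most $4(Z+e)$. Its mean is $O^*((XX_1)^{3/2}X_2^{-1/4})=O^*(\lambda/X)$.

Summing the three bounds proves (a).

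**Part (b).** We may assume that the policy is deterministic. Call a box *open* once more than a $\kappa$ fraction of its probes have been selected for evaluation. Let $K$ be the set of keys with open boxes, and define open cells and nodes accordingly. With $LH=3LM|\mathcal P|$ evaluations,

$$|K|\le3L|\mathcal P|/\kappa\le J|\mathcal P|/2,$$

and at most $3L\bar R/\kappa\le Q$ cells are open.

Augment the history by recording each block exactly at the step at which its cell or node opens. Record all remaining blocks after the recommendation. A secret is *hidden* until it is recorded.

*Step 1: Hidden secrets retain their variance.* Given the augmented history at any time, the unrecorded coordinates of $G$ are Gaussian. Their precision matrix is the restriction of $\mathrm{Id}+\sum_aaa^\top$, summed over the evaluations so far. Let $u$ be a unit vector supported on hidden secrets. For any $h$ vanishing on recorded coordinates, the Cauchy–Schwarz inequality gives

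$$\mathrm{var}[\langle u,G\rangle\mid\text{history}]\ge\frac{\langle u,h\rangle^2}{\|h\|^2+\sum_a\langle a,h\rangle^2}.\tag{6}$$

Before the first evaluation this variance is $1$. At later times, define $h$ by assigning values to the coordinates of $G$:

- Set the anchor to $0$ and the secrets to $u$.
- For a hidden node secret with assigned value $\theta$, set its mask to $U=-\theta f/X$, with $f$ from Lemma 2(d). Set the other masks $U$ to $0$. Now all available shares vanish, so all open boxes have zero content. Every other content is $O^*(1)$.
- For an open box, set $U'=0$. For a closed box, use Lemma 4(b) to choose $U'=O^*(1/X)$ so that its evaluated probes vanish.

Then $\langle u,h\rangle=1$ and $\|h\|^2=1+O^*(X^{-2})$. Every evaluated probe has $\langle a,h\rangle=0$. Every target has $|\langle a,h\rangle|\le2\lambda\omega_1=2/X$. By (6), the posterior covariance of the hidden secrets has all eigenvalues in $[1-\zeta,1]$, for a deterministic $\zeta=O^*(X^{-2})$.

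*Step 2: Hidden secrets nearly retain their law.* Let $\mu_{t,i}$ be the posterior mean of secret $i$ after $t$ steps. Let $t_i$ be the last time at which it is hidden. This is a stopping time, because the history determines the next evaluation. By the law of total variance,

$$\mathbb E[\mu_{t,i}^2\mathbf 1\{t\le t_i\}]\le\mathbb E[\mu_{\min(t,t_i),i}^2]\le\zeta .$$

For $\zeta\le1/2$, the Kullback–Leibler divergence of the posterior of the hidden secrets from the standard Gaussian is at most $\frac12\sum_{i\text{ hidden}}(\mu_{t,i}^2+\zeta)$. By Pinsker's inequality, their total variation distance has mean $O^*(1/X)$.

*Step 3: Reduction to the game.* Define a second law on augmented histories. At each step, draw the newly recorded blocks from the standard Gaussian. Then draw the observation from its original conditional law given these blocks and the history. Coupling the two laws step by step and using Step 2, their total variation distance is $O^*(1/X)$.

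Under the second law, labels are uniform and independent when revealed. Everything else can be generated from the revealed labels with private randomness. So this law describes a randomized player of the game, whose guess is the path of the recommended target (or arbitrary, if no target is recommended). By Lemma 3(b), the real policy fails to recommend a target of $w^*$ with probability at least $|\mathcal Q|^{-J}/4-O^*(1/X)$.

*Step 4: Failure causes regret.* Except with probability $O^*(X^{-1/8})$,

$$\Gamma\ge X^{-1/8},\qquad\Theta\le X^{1/8},\qquad X_2|g|\ge2Z+1 .$$

On this event, (5) and $\omega_{\ell+1}\le\omega_\ell/X$ give $T_{w^*}-T_w\ge X^{-1/8}/2$ for all $w\ne w^*$. Every probe, the zero vector, and every target of the wrong sign lie at least $1$ below the maximum. So a failure costs at least $\lambda X^{-1/8}/2$. For large $X$, failure and this event occur together with probability at least $|\mathcal Q|^{-J}/8$. ∎

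## G Proofs of Theorem 2 and Corollary 1

**Theorem 2.** We treat the kernels of Remark 1. The squared exponential kernel is the case $W=1$. Regard the GP as defined on the whole space, and let $G$ be its mean-square gradient at the origin. Differentiating the kernel shows that $G$ is standard Gaussian and independent of $Y_0$, and that

$$\mathrm{cov}[Y_s,G]=\beta_ss,\qquad\beta_s\triangleq\mathbb E[We^{-W\|s\|^2/2}]\in(0,1].$$

With $u\triangleq\|s\|^2$, the inequality $e^{-x}\ge1-x$ gives

$$\mathbb E(Y_s-Y_0-\langle s,G\rangle)^2=\mathbb E\big[2+Wu-2(1+Wu)e^{-Wu/2}\big]\le u^2\,\mathbb EW^2 .\tag{7}$$

Every $a\in\mathcal A$ has norm $O^*(X_2)$. So at $s=\delta a$, the remainder in (7) has root mean square $O^*(\delta X_2^{-2})$. Consequently, the regret of any recommendation rule for $Y$ differs by $O^*(\delta X_2^{-2})=O^*(\delta\lambda/X)$ from $\delta$ times its regret in the linear instance.

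Suppose $\psi$ is true. Evaluate the origin once. Subtract the result from every later observation and divide by $\delta$. By (7), this yields $\langle a,G\rangle+e_a$ with $\mathbb Ee_a^2\le9$. Lemma 5(a) gives

$$r^*(H)=O^*(\delta\lambda X^{-1/4}).$$

Suppose $\psi$ is false. The process $Y'_s\triangleq Y_s-\beta_s\langle s,G\rangle$ is independent of $G$. A policy for the linear instance can sample $Y'$ privately. From a unit-noise observation $o$ of $a$, it can then form

$$\delta\beta_so+Y'_s+\delta\sqrt{1-\beta_s^2}\,\xi ,$$

where $s=\delta a$ and $\xi$ is a fresh standard Gaussian. This simulates an evaluation of $Y_s$ with noise level $\delta$ exactly. So Lemma 5(b) applies to every BO policy, and

$$r^*(LH)\ge\delta\lambda\big(X^{-1/8}|\mathcal Q|^{-J}/16-O^*(1/X)\big).$$

Take $X\triangleq(B|\psi|)^{5c'}$ for a sufficiently large integer constant $c'$, and $\rho\triangleq\delta\lambda X^{-1/5}$. The two bounds become $r^*(H)\le\rho$ and $r^*(LH)\ge B\rho$. Both $1/\sigma$ and $1/\rho$ are fixed powers of $B|\psi|$. The instance has $\mathrm{poly}(|\psi|)$ rational entries, each of $\mathrm{poly}(|\psi|)+O(\log B)$ bits, and it is computed in polynomial time. ∎

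**Corollary 1.** For (a), membership follows from Theorem 1 and $r^*(LH)\le r^*(H)$. Hardness follows from Theorem 2 with $B=2$ and $\epsilon=\rho$.

For (b), take $\log_2B=|\psi|^{\lceil c/\eta\rceil}$. Then $N\le(\log_2B)^{1+\eta}$, so $2^{N^{1-\eta}}<B$. The output is therefore less than $B\rho$ exactly when $\psi$ is true.

For (c), run the algorithm with $B=2$ and $\epsilon=\rho/3$. Its regret is at most $4\rho/3$ if $\psi$ is true, and at least $2\rho$ otherwise. The realized regret has second moment at most $4n$, so polynomially many simulated runs distinguish the two cases. The Gaussian variables can be simulated to exponential accuracy in polynomial time. Each observation has conditional density at most $1/\sigma$, so the simulation error changes a rounded observation with negligible probability. This decides QBF in BPP. ∎
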